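# Full Conformal Prediction without Stability: Sharp Second-Order Bounds on Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A full conformal prediction set is valid for any symmetric fitting algorithm, but its width is much less well understood. Existing comparisons with the oracle band treat a particular estimator or assume that the fit barely reacts to the trial response. For debiased threshold ridge regression, the available bound on the excess width is of the same order, $n^{-\eta}$, as the estimation error. We prove an oracle inequality for every symmetric algorithm. Let $R$ be the in-sample mean squared error, and let $\iota$ measure the dependence between a fitted error and the noise of the same observation. Within a fixed window around the regression function, the expected excess width is at most a constant times
$$n^{-1}+R+\min\{\sqrt{R\iota},\,R^{2/3}\},$$
and this order cannot be improved. A trimming step with exact coverage turns the bound into one on total length. A further correction of the score removes the last term for every algorithm. For sparse linear fits we find the exact leading constant. For threshold ridge regression we obtain the squared rate $n^{-1}+n^{-2\eta}$, as well as a bound that allows cross-validated tuning and needs no gap between large and small coefficients.

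## 1 Introduction

A prediction set is useful only if it is short as well as valid. Conformal prediction supplies validity, so the remaining question is how the error of the fitted model affects width. For the full conformal method this is delicate, because the model is refitted at each trial response. Thresholding, variable selection and cross-validation all make the refit discontinuous.

The paper *Conformal Prediction with Model-Aware Debiasing* (henceforth CPMAD) studies this question for threshold ridge regression. Its main result, Theorem 3, states that the width exceeds the oracle width by $O_p(n^{-\eta})$, the order of the error in the fitted values. Its Theorem 4 adds convergence to the oracle band, without a rate. The proofs rest on exact recovery of the large coefficients with deterministic tuning parameters.

We show that neither stability nor variable recovery is needed, and that the expected excess width is of smaller order than the estimation error. The reason is that the conformal rule always accepts the same number of observations. Each observation it accepts wrongly can therefore be paired with one it rejects wrongly, and their first-order effects on the width cancel.

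Our contributions are the following.

- We prove a finite-sample oracle inequality for full conformal prediction with an arbitrary symmetric algorithm (Theorem 2), and a matching lower bound (Theorem 6).
- We give a debiased score with excess width $O(n^{-1}+R)$ for every algorithm, given a rough pilot estimate (Theorem 3). For sparse linear fits, the ordinary score has excess width $(\kappa+o(1))R$ with an explicit $\kappa$, under mild conditions (Theorem 4).
- For threshold ridge regression we square the rate of CPMAD in expectation, give a rate of convergence to the oracle band, and treat data-driven tuning without a coefficient gap (Theorem 5).

The second-order bounds concern the expected width and require the noise density to be Lipschitz at one point. Without trimming, they concern the part of the set inside a window. Theorem 7 shows that some such restriction is necessary, even under the hypotheses of CPMAD.

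### 1.1 Related works

The closest general theory is that of Lei et al. (2018); we use the numbering of the arXiv version. Their Theorem 3.1 shows that estimation error has a second-order effect on an idealized band. Their results for the full conformal set, Theorems 3.3 and 3.5, assume small sensitivity to the perturbation of one observation, and give a first-order bound and consistency respectively. Burnaev & Vovk (2014) analyze ridge regression in fixed dimension, and Gibbs & Candès (2025) study full conformal coverage in proportional dimension. Conditional coverage can fail for general algorithms (Bian & Barber (2023)) and holds under stability (Liang & Barber (2025); Amann (2025)). Chernozhukov et al. (2021) derive approximate validity from in-sample accuracy.

More is known for split conformal prediction, where the fit is independent of the calibration data. Das et al. (2026) expand its expected length and obtain the constant $\kappa$ that appears in our Theorem 4. Zecchin et al. (2024) bound its expected size by information-theoretic methods.

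Several of our tools are borrowed. Writing length as coverage weighted by the inverse density underlies the optimality results of Hoff (2023) and Koning & van Meer (2025). The truncation that gives the exponent $2/3$ is used for plug-in classifiers by Audibert & Tsybakov (2007). Lemma 3 follows Xu & Raginsky (2017) and Bu et al. (2020). Restricting trial values to a preliminary conformal interval is due to Chen et al. (2016); we place that restriction inside the score, so that it costs no coverage.

### 1.2 Organization

Section 2 fixes the setting. Section 3 states the upper bounds, and Section 4 gives the examples that delimit them. Section 5 concludes. Lemmas are proved in Appendix A and theorems in Appendix B.

## 2 Preliminaries

### 2.1 Notation

Put $N=n+1$. We observe $(X_i,Y_i)_{i\le n}$ and $X_N\in\mathbb R^p$, and predict $Y_N$ at a fixed level $1-\alpha$. Write $Y_i=\mu(X_i)+\epsilon_i$ and $\epsilon=\epsilon_N$. Let $q$ and $q'$ be the upper $\alpha$ and $\alpha/2$ quantiles of $|\epsilon|$.

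**A1** The pairs $(X_i,Y_i)$ are i.i.d.

**A2** The noise $\epsilon_i$ is independent of $X_i$. Its density $f$ is even and nonincreasing on $[0,\infty)$.

**A3** $|f(u)-f(q)|=O(|u-q|)$ as $u\to q$.

Assumptions A1 and A2 are those of CPMAD and are in force throughout. They imply its third assumption, that $f$ is bounded below near $q$. Our A3 is additional and is used only where stated.

The oracle band and the window are
$$C^*=[\mu(X_N)-q,\ \mu(X_N)+q],\qquad I=[\mu(X_N)-L,\ \mu(X_N)+L],$$
where $L>q'$ is any fixed number with $f(L)>0$. The window is used only in the analysis. Set $\tau=\min\{q'-q,L-q'\}/4$.

We write $|S|$ for the Lebesgue measure of a set and $\#S$ for its cardinality. Constants $c,C$, and those hidden in $\lesssim$, depend only on $\alpha,f,L$, and $n$ is assumed to exceed such a constant. In Theorem 5 they also depend on the constants in its hypotheses. The function $\mu$, the dimension $p$, the law of $X_i$ and the algorithm may all vary with $n$.

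### 2.2 Conformal prediction

For a trial value $y$, put $Y_N=y$, compute fitted values $\hat\mu_1,\dots,\hat\mu_N$, and form the scores $S_i=|Y_i-\hat\mu_i|$. Let $k=\lceil(1-\alpha)N\rceil$, and let $A$ contain the indices of the $k$ smallest scores, with ties broken at random. The prediction set is
$$\hat C=\{y: N\in A\}.$$

All randomization is generated by i.i.d. marks attached to the observations and independent of them. An algorithm is *symmetric* if it is measurable and permuting the marked observations permutes its outputs. For such an algorithm and exchangeable data, $\mathbb P(Y_N\in\hat C)=k/N$ (Vovk et al. (2005)).

Let $\mathcal F$ be generated by the training data, $X_N$ and the marks. It determines $\hat C$ and is independent of $\epsilon$. Unless a trial value is named, $\hat\mu_i$, $S_i$ and $A$ are computed at the true $Y_N$. Put $\Delta_i=\hat\mu_i-\mu(X_i)$ and $\Delta=\Delta_N$. The *in-sample risk* and the *excess width* are
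$$R=\mathbb E\,\frac1N\sum_{i=1}^N(\Delta_i^2\wedge1)=\mathbb E(\Delta^2\wedge 1),\qquad \mathcal E=\mathbb E|\hat C\cap I|-2q .$$

## 3 Oracle inequalities for arbitrary algorithms

In-sample accuracy says nothing about trial values that the response almost never takes. The following optional step discards them.

---

**Algorithm 1** Trimmed full conformal prediction

**Input:** the data with trial value $Y_N=y$, a symmetric algorithm, and a symmetric pilot algorithm.

1. Use the marks to split $\{1,\dots,N\}$ into folds of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Put $\ell=\lfloor\alpha N/4\rfloor$.
2. For each $i$, let $\tilde\mu$ be the pilot fitted on the fold not containing $i$. Let $\rho_i$ be the $\ell$-th largest value of $|Y_j-\tilde\mu(X_j)|$ over the indices $j\ne i$ in the fold of $i$.
3. Put $W_i=[\tilde\mu(X_i)-\rho_i,\ \tilde\mu(X_i)+\rho_i]$. Flag $i$ if $Y_i\notin W_i$.
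4. Fit the main algorithm on all $N$ points. Set $S_i=\infty$ if $i$ is flagged and $S_i=|Y_i-\hat\mu_i|$ otherwise.

**Output:** include $y$ in $\hat C$ if $N\in A$.

---

For a fresh covariate $X$, define
$$\gamma=\mathbb P\big(|\tilde\mu(X)-\mu(X)|>\tau\big),\qquad \gamma'=\mathbb E\big(|\tilde\mu(X)-\mu(X)|-\tau\big)_+,$$
taking the larger value over the two fold sizes. For the untrimmed set, put $\gamma=0$.

**Theorem 1.** *Let $\hat C$ be the trimmed set.*

*(a) For any exchangeable data, $\mathbb P(Y_N\in\hat C)=k/N$.*

*(b) We have $\mathbb P(\hat C\not\subset I)\lesssim n^{-1}+\gamma$. If $\mathbb E\epsilon^2<\infty$, then $\mathbb E|\hat C\setminus I|\lesssim n^{-1}+\gamma+\gamma'$.*

*(c) Suppose $\tilde\mu(x)=x^\top\tilde\beta$, and that on either fold the pilot has in-sample risk at most $R'$ and $(1+\mathbb E\|\tilde\beta\|_0)\log(pN)\le d'$. Then $\gamma\lesssim R'+d'/n$ for every covariate distribution.*

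By (b), each bound on $\mathcal E$ below also bounds the total excess length $\mathbb E|\hat C|-2q$ of the trimmed set, after adding $\gamma'$. The pilot can be crude: $\gamma+\gamma'$ is at most a constant times $\mathbb E|\tilde\mu(X)-\mu(X)|^s$ for any fixed $s\ge1$.

**Definition 1.** An *envelope* is a random variable $D\in[0,1]$ with $D\ge\min\{1,|\Delta|/(1+|\epsilon|)\}$. For a random element $Z$, let
$$\iota(Z)=\int\Big(\sqrt{dP_{(\epsilon,Z)}}-\sqrt{d(P_\epsilon\otimes P_Z)}\Big)^2\in[0,2].$$
Finally, put
$$\Phi(v,\iota)=n^{-1}+v+\min\{\sqrt{v\iota},\,v^{2/3}\}.$$

Our main result applies with or without trimming.

**Theorem 2.** *Consider any symmetric algorithm and any envelope with $\mathbb ED^2\le v$ and $\iota(D)\le\iota$. Then*
$$\mathbb E\,\big|(\hat C\cap I)\triangle C^*\big|^2+\mathbb E\big(\mathbb P(Y_N\in\hat C\mid\mathcal F)-(1-\alpha)\big)^2\lesssim\Phi(v,\iota)+\gamma. \tag{1}$$
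*If A3 holds, then also*
$$|\mathcal E|\lesssim\Phi(v,\iota)+\gamma. \tag{2}$$

The choice $D=|\Delta|\wedge1$ is always available. It gives $|\mathcal E|\lesssim n^{-1}+R^{2/3}+\gamma$ with no further assumption on the algorithm. Even this worst case improves on the first-order bound $n^{-1/2}+R^{1/2}$. Below, any assertion of (2) presupposes A3.

The last term of $\Phi$ is the price of letting a response influence its own fitted value. This bias can be removed. In Algorithm 1, use the marks to draw $Y_i^\dagger$ uniformly from $W_i$. Let $\hat\mu_i^\dagger$ be the $i$-th fitted value when $Y_i$ alone is replaced by $Y_i^\dagger$. Give each unflagged index the score $|Y_i-\hat\mu_i^\dagger|$.

**Theorem 3.** *For any symmetric algorithm with in-sample risk $R$, this debiased set has coverage $k/N$ and satisfies (1) and (2) with $n^{-1}+R$ in place of $\Phi$.*

### 3.1 Sparse linear fits

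The correction above needs $N$ fits per trial value. It is unnecessary for models of moderate size. Suppose $\hat\mu_i=X_i^\top\hat\beta$, and put
$$d=(1+\mathbb E\|\hat\beta\|_0)\log(pN).$$
The symmetric rule producing $\hat\beta$ is arbitrary, and $\mu$ need not be linear. This covers the lasso, stepwise regression and best subset selection, with any symmetric tuning.

**Theorem 4.** *(a) Bounds (1) and (2) hold with $\Phi(R,d/n)\lesssim R+d/n$.*

*(b) Let $f$ be differentiable at $q$, and put $\kappa=-f'(q)/f(q)$. Suppose $nR\to\infty$, and that some sequence $t=t_n\to0$ with $t\ge n^{-1/3}$ satisfies*
$$td/n=o(R),\qquad \mathbb P(|\Delta|>t)+\gamma=o(tR).$$
*Then*
$$\mathcal E=(\kappa+o(1))\,R .$$

For example, take $t=R^{1/6}$. The conditions in (b) then hold if $R\to0$, $nR\to\infty$, $\mathbb E\Delta^4+\gamma=O(R^2)$ and $d/n=o(R^{5/6})$. For Gaussian noise of variance $\sigma^2$, we have $\kappa=q/\sigma^2$.

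CPMAD argues for debiasing by comparing two upper bounds. Part (b) gives an exact comparison: if $\kappa>0$ and two fits satisfy its conditions, their excess widths are asymptotically in the ratio of their in-sample risks.

### 3.2 Debiased threshold ridge regression

Let $\mu(x)=x^\top\beta$. Write the thin singular value decomposition of the $N\times p$ design as $\mathbf X=\mathbf P\boldsymbol\Lambda\mathbf Q^\top$, with singular values $\lambda_1\ge\dots\ge\lambda_r>0$. Put $\theta=\mathbf Q\mathbf Q^\top\beta$, so that $\mathbf X\theta=\mathbf X\beta$. The estimator of Zhang & Politis (2022), with ridge parameter $h$ and threshold $a$, is
$$\mathbf G_h=\mathbf Q\big[(\boldsymbol\Lambda^2+h)^{-1}+h(\boldsymbol\Lambda^2+h)^{-2}\big]\boldsymbol\Lambda\mathbf P^\top,\qquad \tilde\theta=\mathbf G_h\mathbf Y,\qquad \hat\beta_j=\tilde\theta_j\mathbf 1\{|\tilde\theta_j|>a\}.$$
Display (9) of CPMAD thresholds before debiasing. We follow the order of Zhang & Politis, which is the one behind the error formula (25) in the proof in CPMAD.

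The design conditions below need only hold on a permutation-invariant event $\Omega$ determined by $\mathbf X$.

**B1** $\lambda_r\ge cn^\eta$ for some $\eta>0$.

**B2** $h\le\lambda_r^2$ and $h^2\|\theta\|/\lambda_r^4\le Cn^{-\eta}$.

**B3** $\mathbb E|\epsilon|^m<\infty$ for some $m\ge2$. We put $\pi_n=p(n^\eta a)^{-m}$.

**B4** No $|\theta_j|$ lies in $(c_aa,\ a/c_a)$, for a constant $c_a\in(0,1)$. With $\mathcal M=\{j:|\theta_j|>a\}$,
$$\max_i\Big\|\sum_{j\in\mathcal M}X_{ij}\mathbf Q_{j\cdot}\Big\|\le C,\qquad \|\mathbf X_{\mathcal M^c}\theta_{\mathcal M^c}\|^2\le Cn^{1-2\eta}.$$

Apart from the last inequality, these conditions and $\pi_n\to0$ follow from B1–B7 of CPMAD, read as its proofs use them. The last inequality controls the discarded coefficients. That contribution is dropped in display (17) of CPMAD, and is bounded by assumption in Zhang & Politis (2022).

**Theorem 5.** *(a) Under B1–B4, bounds (1) and (2) hold with $\Phi$ replaced by*
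$$n^{-1}+n^{-2\eta}+\pi_n+\mathbb P(\Omega^c).$$
*If $\pi_n+\mathbb P(\Omega^c)\to0$, however slowly, then the untrimmed set satisfies*
$$|(\hat C\cap I)\triangle C^*|=O_p(n^{-1/2}+n^{-\eta}).$$

*(b) Assume B1–B3, that $\lambda_1^2\le Cn$ on $\Omega$, and that $na^2\ge\log(pN)$. Let the ridge parameter and the threshold be chosen from $(0,h]\times[a,a']$ by any symmetric data-driven rule. Then (1) and (2) hold with $\Phi$ replaced by*
$$\frac{\log(pN)}n+\mathbb E\Big[\mathbf 1_\Omega\sum_j\min(\theta_j^2,a'^2)\Big]+a^2\pi_n+\mathbb P(\Omega^c).$$

In CPMAD, $p=O(n^{\alpha_p})$, $a\asymp n^{-\alpha_a}$ with $\alpha_a<\eta$, and the design conditions are imposed outright. Then $\pi_n=O(n^{-2\eta})$ as soon as $m(\eta-\alpha_a)\ge\alpha_p+2\eta$, in particular if the noise has all moments. Under A3, the untrimmed set then satisfies
$$\mathbb E|\hat C\cap I|-2q=O(n^{-1}+n^{-2\eta}).$$
This is the square of the rate $n^{-1/2}+n^{-\eta}$ delivered by the argument of CPMAD, whose display (31) contains the term $n^{-1/2}$. The $O_p$ statement in (a) needs neither A3 nor extra moments. Part (b) covers cross-validated tuning, which CPMAD uses in its experiments but does not analyze.

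## 4 Worst-case examples

The function $\Phi$ is the exact worst-case order of the excess width.

**Theorem 6.** *Let $\mu=0$ and $\epsilon\sim\mathcal N(0,1)$. For every $v\in(0,c]$ and $\iota\in[0,2]$, there is a symmetric algorithm such that $D=|\Delta|$ is an envelope with $\mathbb ED^2\le v$ and $\iota(D)\le\iota$, and the untrimmed set satisfies $\mathcal E\ge c\,\Phi(v,\iota)$.*

Thus the ordinary score can have excess width of order $R^{2/3}$, and the gain in Theorem 3 is real. The next result shows that the window or the trimming step is needed.

**Theorem 7.** *There is a model with $p=2$, Gaussian noise and $\eta=1/2$, satisfying B1–B4 with $\pi_n+\mathbb P(\Omega^c)\to0$, in which the untrimmed threshold ridge set satisfies*
$$\mathbb P\big(|\hat C|\ge n^{3/4}\big)\ge1-\alpha-o(1).$$
*This holds for either order of thresholding and debiasing.*

The proof in CPMAD treats the width as twice a residual quantile at the true response. Theorem 7 shows that its conclusion does not extend to the Lebesgue measure of the whole conformal set. The example has a large $\lambda_1$, on which CPMAD states no bound.

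## 5 Conclusion

Up to constants, the worst-case excess width of full conformal prediction is determined by the in-sample risk and by the dependence of a fitted error on its own noise. Stability is one way to limit that dependence. Sparsity is another, and redrawing the response removes it altogether. For threshold ridge regression this yields a squared rate in expectation, and guarantees that survive cross-validation.

We have not shown that the logarithm in Theorem 4(a) is necessary. We also do not obtain second-order bounds on the random width itself. Both questions remain open here, as does the extension to heteroscedastic noise.

## References

- Amann, N. (2025). Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272.
- Audibert, J.-Y. & Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Bian, M. & Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electron. J. Stat.* 17.
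- Bu, Y., Zou, S. & Veeravalli, V. (2020). Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory* 1.
- Burnaev, E. & Vovk, V. (2014). Efficiency of conformalized ridge regression. *COLT*.
- Chen, W., Wang, Z., Ha, W. & Barber, R. F. (2016). Trimmed conformal prediction for high-dimensional models. arXiv preprint.
- Chernozhukov, V., Wüthrich, K. & Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *JASA* 116.
- CPMAD. *Conformal Prediction with Model-Aware Debiasing*. Manuscript.
- Das, S., Yaghooti, B., Kuffner, T. & Lahiri, S. (2026). On optimal data splitting for split conformal prediction. arXiv:2606.31600.
- Donoho, D. & Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- Gibbs, I. & Candès, E. (2025). Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579.
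- Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* 29.
- Koning, N. & van Meer, S. (2025). Fuzzy prediction sets: conformal prediction with e-values. arXiv:2509.13130.
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J. & Wasserman, L. (2018). Distribution-free predictive inference for regression. *JASA* 113; arXiv:1604.04173.
- Liang, R. & Barber, R. F. (2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Steinke, T. & Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.
- Vovk, V., Gammerman, A. & Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5.
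- Xu, A. & Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
- Zecchin, M., Park, S., Simeone, O. & Hellström, F. (2024). Generalization and informativeness of conformal prediction. *ISIT*.
- Zhang, Y. & Politis, D. (2022). Ridge regression revisited: debiasing, thresholding and bootstrap. *Ann. Statist.* 50.

## A Lemmas and proofs

Throughout, $\epsilon'$ is a copy of $\epsilon$ independent of everything else.

**Lemma 1.** *For bounded $g$, put $G=g(\epsilon,Z)$, $G'=g(\epsilon',Z)$ and $\iota=\iota(Z)$. Then*
$$|\mathbb EG-\mathbb EG'|\le\sqrt\iota\,\big(\|G\|_2+\|G'\|_2\big),\qquad |\mathbb EG-\mathbb EG'|\le2\sqrt\iota\,\|G'\|_2+\iota\|g\|_\infty .$$

*Proof.* Let $s$ and $s'$ be the square roots of the densities of the two laws with respect to a common measure. Integrate $g$ against
$$s^2-s'^2=(s-s')(s+s')=2s'(s-s')+(s-s')^2,$$
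and apply the Cauchy–Schwarz inequality. $\square$

**Lemma 2.** *Fix $J$ affine functions on $\mathbb R^p$, and let $\sigma(b)\in\{-,0,+\}^J$ be their signs at $b$. There are weights $w$ on the sign vectors, with total at most one, such that*
$$-\log w(\sigma(b))\le(1+\|b\|_0)\log\big(2p(2J+1)\big)\quad\text{for all }b .$$

*Proof.* Let $F(J,s)$ be the largest possible number of sign vectors of $J$ affine functions on $\mathbb R^s$. The cells of constant sign are convex. A new nonconstant function therefore splits only cells that meet its zero set, each into at most three parts. Hence $F(J,s)\le F(J-1,s)+2F(J-1,s-1)$, and induction gives $F(J,s)\le(2J+1)^s$.

Vectors with $s$ nonzero entries thus produce at most $(p(2J+1))^s$ sign vectors. Give a sign vector the weight $\frac12(2p(2J+1))^{-s}$, where $s$ is the least sparsity that produces it. $\square$

Let $T$ be the $k$-th smallest score minus $q$. For a real number $x$, let $\bar x$ be $x$ clipped to $[-1,1]$ and rounded down to a multiple of $1/N$.

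**Lemma 3.** *For a linear fit, every function $Z$ of $(\bar\Delta,\bar T)$ satisfies $\iota(Z)\lesssim d/n$.*

*Proof.* Put $\omega=(\bar\Delta_1,\dots,\bar\Delta_N,\bar T)$. Given $\mathbf X$, the first $N$ entries are determined by the signs of $X_i^\top\hat\beta-\mu(X_i)-l/N$, for $i\le N$ and integers $|l|\le N$. The last entry takes at most $2N+1$ values. By Lemma 2 and Gibbs' inequality, the conditional entropy satisfies $H(\omega\mid\mathbf X)\lesssim d$.

Squared Hellinger distance is at most Kullback–Leibler divergence. Writing $\mathrm{MI}$ for mutual information, we get
$$N\iota(Z)\le\sum_i\mathrm{MI}\big(\epsilon_i;(\omega,\mathbf X)\big)\le \mathrm{MI}\big((\epsilon_1,\dots,\epsilon_N);(\omega,\mathbf X)\big)\le H(\omega\mid\mathbf X).$$
The first step uses exchangeability and data processing. The second uses the independence of the $\epsilon_i$, and the third their independence from $\mathbf X$. $\square$

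**Lemma 4.** *In Algorithm 1, except with probability $C(\gamma+e^{-cn})$,*
$$[\mu(X_N)-q-\tau,\ \mu(X_N)+q+\tau]\subset W_N\subset I .$$
*If $\mathbb E\epsilon^2<\infty$, then $\mathbb E(\rho_N-L)_+\lesssim\gamma'+e^{-cn}$.*

*Proof.* All counts run over the $n'=N/2+O(1)$ other indices in the fold of $N$. Note that $\ell=\alpha n'/2+O(1)$ and that $f>0$ on $[0,L]$. Fix a small constant $c_0>0$. By Hoeffding's inequality, except with probability $2e^{-cn}$,
$$\#\{|\epsilon_j|>q'-\tau\}\ge\ell+c_0n,\qquad \#\{|\epsilon_j|>q'+\tau\}\le\ell-c_0n .$$
By Markov's inequality, except with probability $C\gamma$, the pilot error exceeds $\tau$ at fewer than $c_0n$ of these indices and does not exceed $\tau$ at $X_N$. On both events $|\rho_N-q'|\le2\tau$. Since $q'-3\tau\ge q+\tau$ and $q'+3\tau\le L$, the inclusions follow.

For $u\ge0$, the event $\rho_N>q'+2\tau+2u$ requires more than $\ell-c_0n$ values $|\epsilon_j|$ above $q'+\tau+u$, or at least $c_0n$ pilot errors above $\tau+u$. By the bound above and Markov's inequality, its probability is at most
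$$C\min\{e^{-cn},u^{-2}\}+C\,\mathbb P\big(|\tilde\mu(X)-\mu(X)|>\tau+u\big).$$
Integrate over $u$. $\square$

Put $\varphi(u)=u/(1+u)$, and define
$$U_i=\varphi(|\epsilon_i|)-\varphi(q),\qquad U=U_N,\qquad \chi=\mathbf 1\{N\in A\}-\mathbf 1\{|\epsilon|\le q\}.$$
We have $|U|<1$. By A2, the density of $U$ is bounded above and away from zero near $0$. In particular, $\mathbb P(|U|\le t)\le Ct$ for all $t\ge0$.

**Lemma 5.** *Let $\mathcal G$ be a permutation-invariant event. Suppose $D\in[0,1]$ satisfies the envelope inequality on $\mathcal G$, with $\mathbb ED^2\le v$ and $\iota(D)\le\iota$. Then*
$$\mathbb E\big[|U\chi|\mathbf 1_{\mathcal G}\big]\lesssim\Phi(v,\iota)+\gamma .$$

*Proof.* **Step 1: pairing.** Put $e_i=\min\{1,|\Delta_i|/(1+|\epsilon_i|)\}$. Since $|\varphi(x)-\varphi(x')|=|x-x'|/((1+x)(1+x'))$, every unflagged index satisfies $|\varphi(S_i)-\varphi(|\epsilon_i|)|\le e_i$.

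Let $V$ be the $k$-th smallest $U_i$. Put $A^\circ=\{i:U_i\le V\}$ and $A^*=\{i:U_i\le0\}$. Then
$$\sum_{i\in A\triangle A^*}|U_i|=\Big(\sum_AU_i-\sum_{A^\circ}U_i\Big)+\sum_{i\in A^\circ\triangle A^*}|U_i|,$$
because both sides equal $\sum_AU_i-\sum_{A^*}U_i$. Every index in the last sum has $|U_i|\le|V|$.

Almost surely $\#A=\#A^\circ=k$, so we may match each $i\in A\setminus A^\circ$ with a distinct $j\in A^\circ\setminus A$. The bracket is the sum of $U_i-U_j$ over these disjoint pairs, and $U_j\le V\le U_i$ in each pair.

If $j$ is flagged, we use $U_i-U_j\le1$. Otherwise $S_i\le S_j<\infty$, so $U_i-U_j\le2e_l$, where $l\in\{i,j\}$ has the larger value of $e$. It follows that $|U_l-V|\le2e_l$. If $|V|\le e_l$, then $|U_l|\le3e_l$. If $|V|>e_l$, then $|U_l|\le3|V|$ and $U_i-U_j\le2|V|$. Altogether,
$$\sum_{i\in A\triangle A^*}|U_i|\le2\sum_le_l\mathbf 1\{|U_l|\le3e_l\}+3|V|\,\#\{l:|U_l|\le3|V|\}+\#\{j\in A^\circ\text{ flagged}\}. \tag{3}$$

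**Step 2: the last two terms.** Let $K$ be the supremum distance between the empirical and true distribution functions of the $U_i$. The DKW inequality $\mathbb P(K>t)\le2e^{-2Nt^2}$ (Massart (1990)) gives $\mathbb EK^2\le1/N$. The density bounds give
$$|V|\le C(K+1/N),\qquad N^{-1}\#\{l:|U_l|\le3|V|\}\le C|V|+2K .$$
So the second term of (3), divided by $N$, has mean $O(1/n)$.

The third term is at most
$$\#\{j\text{ flagged}:|\epsilon_j|\le q+\tau\}+N\,\mathbf 1\{V>\varphi(q+\tau)-\varphi(q)\}.$$
By Lemma 4, exchangeability and $\mathbb EV^2\lesssim1/n$, its mean divided by $N$ is $O(\gamma+1/n)$.

**Step 3: the first term.** Multiply (3) by $\mathbf 1_{\mathcal G}/N$ and use exchangeability. With $G=D\,\mathbf 1\{|U|\le3D\}$, we obtain
$$\mathbb E\big[|U\chi|\mathbf 1_{\mathcal G}\big]\le2\,\mathbb EG+C(n^{-1}+\gamma).$$
If $\epsilon$ is replaced by $\epsilon'$ in $U$, the mean of $G$ becomes at most $Cv$. Both versions of $G$ have second moment at most $v$. Lemma 1 therefore gives $\mathbb EG\le Cv+2\sqrt{v\iota}$.

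Splitting on $D\le t$ also gives $\mathbb EG\le t\,\mathbb P(|U|\le3t)+v/t$. At $t=v^{1/3}$ this is $O(v^{2/3})$. Take the smaller of the two bounds. $\square$

## B Proofs of theorems

*Proof of Theorem 1.* (a) An index is flagged only if fewer than $\ell$ others in its fold have a pilot residual at least as large. Each fold therefore contains at most $\ell$ flagged indices. Since $2\ell\le\lfloor\alpha N\rfloor=N-k$, no flagged index belongs to $A$. The interval $W_N$ does not depend on $y$, so $\hat C\subset W_N$. The construction is symmetric and $\#A=k$, so the coverage is $k/N$.

(b) Apply Lemma 4 together with $|W_N\setminus I|\le2L\,\mathbf 1\{W_N\not\subset I\}+2(\rho_N-L)_+$.

(c) We use a standard ghost-sample argument (see Steinke & Zakynthinou (2020)). Let $n'$ be the fold size. Draw $n'$ pairs of observations, and let a fair coin choose which member of each pair is used for training. For $b\in\mathbb R^p$, call a point $x$ bad if $|x^\top b-\mu(x)|>\tau$. Let $B$ be the number of bad unused points minus twice the number of bad training points.

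Given the pairs, the set of bad points is determined by the sign vector $\sigma(b)$ of $4n'$ affine functions. For a fixed sign vector, the average of $e^{B/3}$ over the coins is at most one, because $(e^{1/3}+e^{-2/3})/2<1$. Summing with the weights of Lemma 2 gives $\mathbb E[w(\sigma(\tilde\beta))e^{B/3}]\le1$, where now $B$ is evaluated at $\tilde\beta$. Jensen's inequality yields $\mathbb EB\lesssim d'$. Hence $\gamma\le2R'/(\tau\wedge1)^2+Cd'/n$. $\square$

*Proof of Theorem 2.* Condition on $\mathcal F$, and put $S=(\hat C\triangle C^*)-\mu(X_N)$. Then $\chi\ne0$ exactly when $\epsilon\in S$.

Regard $U$ as a function of the noise value. Let $\nu$ be either the law of $\epsilon$ or Lebesgue measure on $[-L,L]$. In both cases $\nu(|U|\le t)\le Ct$, so
$$\int_S|U|\,d\nu\ge\int_0^\infty(\nu(S)-Ct)_+\,dt=\frac{\nu(S)^2}{2C}.$$
The conditional coverage error is at most $\mathbb P(\epsilon\in S\mid\mathcal F)$, so its square is at most $C\,\mathbb E[|U\chi|\mid\mathcal F]$. Since $f\ge f(L)$ on $[-L,L]$, we also have
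$$|(\hat C\cap I)\triangle C^*|^2\lesssim\mathbb E\big[|U\chi|\mathbf 1\{|\epsilon|\le L\}\mid\mathcal F\big]. \tag{4}$$
Lemma 5, with $\mathcal G$ the whole space, now gives (1).

For (2), conditioning on $\mathcal F$ shows that $\mathcal E=\mathbb E[\chi\mathbf 1\{|\epsilon|\le L\}/f(\epsilon)]$. Define $\psi(u)=1/f(u)-1/f(q)$ for $|u|\le L$, and $\psi(u)=-1/f(q)$ otherwise. Then
$$\mathcal E=\mathbb E[\psi(\epsilon)\chi]+\frac{\mathbb E\chi}{f(q)},\qquad 0\le\mathbb E\chi=\frac kN-(1-\alpha)\le\frac1N . \tag{5}$$
The function $\psi$ is bounded. Under A3 it is $O(||u|-q|)$ near $\pm q$. Hence $|\psi(\epsilon)|\le C|U|$, and Lemma 5 gives (2). $\square$

*Proof of Theorem 3.* The construction is symmetric, which gives the coverage. The value $\hat\mu_N^\dagger$ does not involve $Y_N$. So $D=|\hat\mu_N^\dagger-\mu(X_N)|\wedge1$ is an envelope for the debiased algorithm, with $\iota(D)=0$.

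Let $g(y)$ be the value of $\Delta^2\wedge1$ for the original algorithm at trial value $y$. On the event $C^*\subset W_N\subset I$, the average of $D^2$ over the uniform draw is
$$\frac1{|W_N|}\int_{W_N}g(y)\,dy\le\frac1{2qf(L)}\int g(y)f(y-\mu(X_N))\,dy .$$
The last integral has expectation $R$. By Lemma 4, $\mathbb ED^2\lesssim R+\gamma+n^{-1}$. Apply Theorem 2. $\square$

*Proof of Theorem 4.* (a) The envelope $D=\min\{1,|\bar\Delta|+1/N\}$ has $\mathbb ED^2\le2R+8/N^2$. By Lemma 3, $\iota(D)\lesssim d/n$. The term $8/N^2$ adds only $O(1/n)$ to $\Phi$, so Theorem 2 applies.

(b) Put $\iota=\iota((\bar\Delta,\bar T))$. By Lemma 3, $t\iota=o(R)$. Also $1/n=o(R)$.

**Step 1: localization.** By Hoeffding's inequality, except with probability $2e^{-cnt^2}=o(R)$, at least $k+ctN$ of the $|\epsilon_i|$ are at most $q+t$, and at most $k-ctN$ are at most $q-t$.

Call $i$ exceptional if $|\Delta_i|>t$, or if it is flagged and $|\epsilon_i|\le q+\tau$. By Markov's inequality, Lemma 4 and the hypothesis, there are fewer than $ctN$ exceptional indices except with probability $o(R)$. On both events $|T|\le2t$. The event $\mathcal H=\{|\bar\Delta|\le3t,\ |\bar T|\le3t\}$ therefore satisfies
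$$\mathbb P(\mathcal H^c)=o(R),\qquad\mathbb E[\bar\Delta^2\mathbf 1_{\mathcal H}]=R+o(R).$$

**Step 2: rounding.** Define
$$\bar\chi(u)=\mathbf 1_{\mathcal H}\big(\mathbf 1\{|u-\bar\Delta|\le q+\bar T\}-\mathbf 1\{|u|\le q\}\big).$$
It vanishes unless $||u|-q|\le6t$. On $\mathcal H$, we can have $\chi\ne\bar\chi(\epsilon)$ in only two ways.

The first is that $N$ is flagged and $|\epsilon|\le q+\tau$. This has probability $o(R)$.

The second is that $\big||\epsilon-\bar\Delta|-q-\bar T\big|\le2/N$. Intersected with $\mathcal H$, this event has probability $O(1/n)$ when $\epsilon$ is replaced by $\epsilon'$. By Lemma 1, its true probability is $O(1/n+\iota)$. On it, $\psi(\epsilon)$ and $\bar T$ are both $O(t)$.

Replacing $\chi$ by $\bar\chi(\epsilon)$ thus changes $\mathbb E[\psi(\epsilon)\chi]$ and $\mathbb E[\bar T\chi]$ by $o(R)$.

**Step 3: the quantile is negligible.** Put $z=\mathbb E\bar T^2$. Since $\bar T$ is permutation invariant and $\#A^*$ is $\mathrm{Bin}(N,1-\alpha)$,
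$$\mathbb E[\bar T\chi]=\mathbb E\big[\bar T(k-\#A^*)/N\big]\le C\sqrt{z/n}.$$
Let $F$ be the distribution function of $\epsilon$. On $\mathcal H$, the symmetry of $f$ gives
$$\int\bar\chi f=F(q+\bar T+\bar\Delta)+F(q+\bar T-\bar\Delta)-2F(q)=2f(q)\bar T+O(\bar T^2+\bar\Delta^2).$$
For large $n$, this gives $\mathbb E[\bar T\bar\chi(\epsilon')]\ge f(q)z-o(R)$.

The function $\bar T\bar\chi$ is bounded by $3t$, and $\mathbb E[(\bar T\bar\chi(\epsilon'))^2]\le Ctz$. Step 2 and the second inequality of Lemma 1 yield
$$f(q)z\le C\sqrt{z/n}+C\sqrt{t\iota z}+3t\iota+o(R).$$
Hence $z\lesssim1/n+t\iota+o(R)=o(R)$.

**Step 4: the leading term.** The function $g=\psi\bar\chi$ satisfies $0\le g\le Ct$. On its support, $\psi(u)f(u)=(\kappa+o(1))(|u|-q)$ uniformly. On $\mathcal H$, therefore,
$$\int gf=(\kappa+o(1))\frac{(\bar T+\bar\Delta)^2+(\bar T-\bar\Delta)^2}2=(\kappa+o(1))(\bar\Delta^2+\bar T^2).$$
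By Steps 1 and 3, $\mathbb Eg(\epsilon')=(\kappa+o(1))R$, and so $\mathbb Eg(\epsilon')^2\lesssim tR$. By Lemma 1, passing from $\epsilon'$ to $\epsilon$ changes the mean by $O(\sqrt{t\iota R}+t\iota)=o(R)$. Step 2 and (5) finish the proof. $\square$

*Proof of Theorem 5.* We have $\mathbf G_h=\mathbf Q\boldsymbol\Lambda^{-1}[1-h^2(\boldsymbol\Lambda^2+h)^{-2}]\mathbf P^\top$. Hence
$$\zeta:=\tilde\theta-\theta=b+\mathbf G_h\boldsymbol\epsilon,\qquad b=-h^2\mathbf Q(\boldsymbol\Lambda^2+h)^{-2}\mathbf Q^\top\theta .$$
On $\Omega$, B1 and B2 give $\|b\|\lesssim n^{-\eta}$ and $\|\mathbf G_h\|\le1/\lambda_r\lesssim n^{-\eta}$. For a fixed vector $g$, Whittle (1960) gives
$$\mathbb E|g^\top\boldsymbol\epsilon|^m\le C_m\|g\|^m\,\mathbb E|\epsilon|^m. \tag{6}$$
Thus $\mathbb E[|\zeta_j|^m\mid\mathbf X]\lesssim n^{-m\eta}$ on $\Omega$.

(a) Let $\mathcal G=\Omega\cap\{\max_j|\zeta_j|<(1-c_a)a\}$. A union bound gives $\mathbb P(\mathcal G^c)\lesssim\mathbb P(\Omega^c)+\pi_n$. On $\mathcal G$, the selected set is $\mathcal M$.

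Define the row vector $u=\sum_{j\in\mathcal M}X_{Nj}\mathbf Q_{j\cdot}$. Put $g^\top=u\mathbf Q^\top\mathbf G_h$ and $z=\mathbf X_{\mathcal M^c}\theta_{\mathcal M^c}$. Since $\zeta=\mathbf Q\mathbf Q^\top\zeta$, on $\mathcal G$ we have
$$\Delta=\Delta^0+g_N\epsilon,\qquad \Delta^0=u\mathbf Q^\top b-z_N+\sum_{l\le n}g_l\epsilon_l .$$
So $D=\mathbf 1_\Omega\min\{1,|\Delta^0|+|g_N|\}$ satisfies the envelope inequality on $\mathcal G$. It is independent of $\epsilon$. By B4, $\|u\|\le C$ and $\|g\|\lesssim n^{-\eta}$ on $\Omega$. By exchangeability, $\mathbb E[z_N^2\mathbf 1_\Omega]\lesssim n^{-2\eta}$. Therefore $\mathbb ED^2\lesssim n^{-2\eta}$, and Lemma 5 gives
$$\mathbb E\big[|U\chi|\mathbf 1_{\mathcal G}\big]\lesssim n^{-1}+n^{-2\eta}+\gamma. \tag{7}$$
The proof of Theorem 2 uses only a bound on $\mathbb E|U\chi|$. Adding $\mathbb P(\mathcal G^c)$ to (7) therefore proves the first claim.

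For the second claim, let $\mathcal G'\in\mathcal F$ be the event that the augmented data lie in $\mathcal G$ for every $y\in I$. If $\pi_n+\mathbb P(\Omega^c)\to0$, then $\max_j|\zeta_j|=o_p(a)$ and $n^{-\eta}=o(a)$. Replacing $Y_N$ by any $y\in I$ moves each $\zeta_j$ by at most $(L+|\epsilon|)/\lambda_r=o_p(a)$. Hence $\mathbb P(\mathcal G')\to1$. Since $\mathcal G'\cap\{|\epsilon|\le L\}\subset\mathcal G$, (4) and (7) give
$$\mathbb E\big[\mathbf 1_{\mathcal G'}|(\hat C\cap I)\triangle C^*|^2\big]\lesssim n^{-1}+n^{-2\eta}.$$
Markov's inequality proves the claim.

(b) We may set $\hat\beta=0$ off $\Omega$. This leaves $\hat C$ unchanged on $\Omega$, and so changes the left sides of (1) and (2) by $O(\mathbb P(\Omega^c))$.

Work on $\Omega$. Let $M_j$ be the supremum of $|\zeta_j|$ over ridge parameters $s\in(0,h]$. Then
$$M_j\le Cn^{-\eta}+|(\mathbf G_0\boldsymbol\epsilon)_j|+\int_0^h|(\partial_s\mathbf G_s\,\boldsymbol\epsilon)_j|\,ds .$$
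We have $\|\partial_s\mathbf G_s\|\le2s/\lambda_r^5$, whose integral over $[0,h]$ is at most $1/\lambda_r$ by B2. Minkowski's inequality and (6) give $\mathbb E[M_j^m\mid\mathbf X]\lesssim n^{-m\eta}$.

For every admissible pair of tuning parameters, we have the following hard-thresholding bounds (compare Donoho & Johnstone (1994)):
$$|\hat\beta_j-\theta_j|\le\tfrac32\min(|\theta_j|,a')+M_j\mathbf 1\{M_j>a/2\},$$
$$\mathbf 1\{\hat\beta_j\ne0\}\le4a^{-2}\min(\theta_j^2,a'^2)+\mathbf 1\{M_j>a/2\}.$$
Indeed, a retained coordinate has error at most $M_j$, and if $M_j\le a/2$ it has $|\theta_j|>a/2$. A discarded coordinate has error $|\theta_j|\le a'+M_j$.

Write $B=\mathbb E[\mathbf 1_\Omega\sum_j\min(\theta_j^2,a'^2)]+a^2\pi_n$. Summing over $j$ and using the moment bound gives
$$\mathbb E\big[\mathbf 1_\Omega\|\hat\beta-\theta\|^2\big]\lesssim B,\qquad a^2\,\mathbb E\|\hat\beta\|_0\lesssim B .$$
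Since $\lambda_1^2\le Cn$, we get $R\lesssim B+\mathbb P(\Omega^c)$. Since $\log(pN)\le na^2$, we get $d/n\lesssim\log(pN)/n+B$. Apply Theorem 4(a). $\square$

*Proof of Theorem 6.* Put $t_0=\min\{1,q,L-q\}/4$ and assume $v\le t_0^2$. We use rules $\hat\mu_i=g(Y_i)$ with $|g|\le t_0$.

If $N\in A$ and $|\epsilon|>L$, then at least $N-k+1\ge\alpha N$ of the $|\epsilon_i|$ exceed $L-2t_0>q$. By Hoeffding's inequality, this has probability at most $e^{-cn}$. On $|\epsilon|\le L$, the Gaussian density gives $\psi(\epsilon)\chi\ge c\,||\epsilon|-q|\,|\chi|$. So (5) yields
$$\mathcal E\ge c\,\mathbb E\int_{(\hat C\cap I)\triangle C^*}\big||y|-q\big|\,dy-Ce^{-cn}. \tag{8}$$
Let $\hat q$ be the $k$-th smallest training score. A trial value is accepted if its score is below $\hat q$, and rejected if its score is above $\hat q$.

**First rule.** Take $g\equiv\sqrt v$. Then $\mathbb ED^2=v$ and $\iota(D)=0$. The set $\hat C$ is an interval with endpoints $\sqrt v\pm\hat q$, so
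$$|(\hat C\cap I)\triangle C^*|\ge\min\{t_0,\ \sqrt v+|\hat q-q|\}.$$
Let $\hat q_0$ be the $k$-th smallest of $|\epsilon_1|,\dots,|\epsilon_n|$. Since $|\hat q-\hat q_0|\le\sqrt v$, we have $\sqrt v+|\hat q-q|\ge\max\{\sqrt v,|\hat q_0-q|\}$. The variable $\sqrt n(\hat q_0-q)$ has a nondegenerate normal limit. Also $\int_S||y|-q|\,dy\ge|S|^2/8$ for any measurable $S$. Thus (8) gives $\mathcal E\ge c(v+n^{-1})$.

Put $b=\min\{\iota,v^{1/3}\}$, so that $\Phi(v,\iota)=n^{-1}+v+\sqrt{vb}$. The first rule suffices unless $\sqrt{vb}>v/t_0+1/n$, which we now assume.

**Second rule.** Put $t=\sqrt{v/b}$ and $\delta=b/8$. Then $t<t_0$, and $\delta\le t/8$ because $b^3\le v$. Define
$$J=[q+t/2,\ q+t/2+\delta],\qquad g(y)=t\,\mathrm{sign}(y)\,\mathbf 1\{|y|\in J\}.$$
Since $\mathbb P(|\epsilon|\in J)\le\delta$, we have $\mathbb ED^2\le t^2\delta\le v$. Squared Hellinger distance is at most $L^1$ distance, so $\iota(D)\le4\delta\le\iota$.

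A training score is at most $q-t/4$ only if $|\epsilon_i|\le q-t/4$ or $|\epsilon_i|\in J$. By monotonicity of $f$, this has probability at most
$$1-\alpha-f(q)t/2+2f(q)\delta\le1-\alpha .$$
By the central limit theorem,
$$\mathbb P(\hat q>q-t/4)\ge\mathbb P\big(\mathrm{Bin}(n,1-\alpha)\le k-1\big)\ge1/3 .$$
On this event every $y$ with $|y|\in J$ is accepted, because its score is at most $q-3t/8$. These values lie in $I\setminus C^*$, have total measure $2\delta$, and satisfy $|y|-q\ge t/2$. The expectation in (8) is therefore at least $\delta t/3=\sqrt{vb}/24$. Since $\sqrt{vb}>v+1/n$, we conclude that $\mathcal E\ge c\,\Phi(v,\iota)$. $\square$

*Proof of Theorem 7.* Take $\beta=0$, $h=1$, $a=n^{-1/4}$ and
$$X_i=(n^2z_i+\xi_i,\ 2n^2z_i),$$
where $z_i$ is uniform on $[1,2]$ and $\xi_i$ is an independent random sign. Then $\mathbf Xb=b_1\xi+n^2(b_1+2b_2)z$.

The Gram matrix of $(\xi,z)$, divided by $N$, converges in probability to $\mathrm{diag}(1,7/3)$. So $\lambda_r\ge c\sqrt n$ with probability tending to one. Since $\theta=0$ and $\mathcal M$ is empty, B1–B4 hold on that event. Also $\pi_n=2n^{-m/4}\to0$.

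Consider the trial values with $1.2\le|y|/(Na)\le1.8$. They have total measure at least $n^{3/4}$. Uniformly over these values, the least squares coefficients of $\mathbf Y$ on $(\xi,z)$ are
$$g_1=y\xi_N/N+o_p(a),\qquad g_2=O_p(a).$$
The least squares coefficients on $\mathbf X$ are therefore $b_1=g_1$ and $b_2=(g_2/n^2-g_1)/2$. Both the ridge and the debiased ridge estimators differ from $b$ by at most $\|b\|/\lambda_r^2=o_p(a)$.

With probability tending to one, thresholding thus retains the first coordinate and discards the second, for all these $y$ at once. Call the retained value $\hat b$, so that $a<|\hat b|<2a$. If debiasing is applied after thresholding, it changes each fitted value by at most $|\hat b|/\lambda_r$. In either order,
$$\frac{S_i}{n^2|\hat b|}=z_i+O_p(n^{-1}),$$
uniformly in $i\le N$ and in these $y$.

Fix $\delta\in(0,1-\alpha)$. On $\{z_N<2-\alpha-\delta\}$, outside an event of vanishing probability, fewer than $k$ training scores are at most $S_N$ for any of these $y$. All of them then belong to $\hat C$. This happens with probability at least $1-\alpha-\delta-o(1)$, and $\delta$ is arbitrary. $\square$
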